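# A Short Proof of Sure Independence Screening for Sub-Gaussian MCAR and Gaussian MAR Data

Claude

*Autonomous unpublished manuscript*

**Abstract** Zambom and Matthews screen incompletely observed predictors by the maximum likelihood estimate of their correlation with a fully observed response. We give a short, self-contained proof of their sure screening theorem, with a sharper rate and without U-statistics, truncation or a lemma on ratios of estimators. It covers uniformly sub-Gaussian standardized data missing completely at random. It also covers bivariate normal data whose missingness depends arbitrarily on the responses, provided a fixed fraction of each predictor is observed. When the screening threshold is based on the full sample size, that fraction is required of the active predictors in both cases. The moment condition printed in the original theorem is not sufficient by itself, and counterexamples show that these additional hypotheses cannot simply be dropped.

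**Keywords** sure screening · correlation coefficient · maximum likelihood estimator · missing at random · exponential inequality

## 1 Introduction

A gene expression study may record many thousands of predictors on about a hundred subjects, with gaps in most of the columns. Before fitting a model, the analyst has to discard most predictors without losing the relevant ones. For complete data, Fan and Lv [3] gave conditions under which ranking by marginal correlation achieves this. Missing responses are treated in [7] and [14], among others. For missing predictors, Zambom and Matthews [15] rank by Anderson's maximum likelihood estimator of the correlation [1]. Their main result, Theorem 22 of [15], is the sure screening property of that ranking. It is announced for bivariate normal pairs that are missing completely at random (MCAR) or missing at random (MAR).

The only proof of this theorem known to us is the original one, which follows [8]. It writes the complete-case covariance as a U-statistic and truncates the kernel. One part is bounded through Hoeffding's average over permutations [5] and the other through a tail estimate. Four further statistics are handled by analogy, and Lemma S4 of [10] combines the bounds. The argument centres the complete-case covariance at the population covariance, which is correct under MCAR but not in general under MAR.

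Related inequalities exist for other estimators. For complete normal samples, [6] bounds the tails of the sample correlation through its exact density. Under MCAR, [12] bounds those of a weighted covariance through a Hanson–Wright inequality. Neither allows missingness to depend on the response.

In this paper we first subtract from the predictor its population regression on the response. The error of the estimator is then bounded by three lines of algebra, and one application of Chernoff's method settles the MCAR case. In the normal MAR case the residuals are independent of the missingness. If a fixed fraction of the rows is observed, a short count shows that the observed responses are not too close together, and this completes the proof.

The ingredients are classical. Conditioning on the regressor is the usual route to the distribution of the sample correlation ([2], Section 4.2). The Chernoff computation is the textbook proof of Bernstein's inequality ([13], Section 2.8). Small-ball estimates and union bounds over data-dependent subsets appear in, for example, [4] and [9]. We prove what we need of them directly.

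Section 2 states the results and compares them with Theorem 22 of [15]. Section 3 shows that the printed theorem is false without additional hypotheses. Section 4 is a brief discussion, and the proofs are in the Appendix.

## 2 Sure Independence Screening

Let $(Y_i,X_{i1},\dots,X_{id})$, $i=1,\dots,n$, be independent copies of $(Y,X_1,\dots,X_d)$, whose dimension and distribution may depend on $n$. All variances are finite and positive. Write $\rho_j$ for the correlation of $X_j$ and $Y$, and $\tilde X_j,\tilde Y$ for these variables standardized to mean 0 and variance 1. Every $Y_i$ is observed, while $X_{ij}$ is observed only for $i$ in a set $\mathcal O_j$ of size $n_j$.

### 2.1 The correlation coefficient of an incomplete sample

Let $s_j^2$, $s_y^2$ and $s_{jy}$ be the sample variances and covariance over the rows in $\mathcal O_j$, with divisor $n_j$. Let $\hat\sigma_y^2$ be the sample variance of all the responses, with divisor $n$. The estimator of [1] and [15] is

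$$
\hat\rho_j=\frac{\hat\beta_{jy}\hat\sigma_y}{\hat\sigma_j},\qquad 
\hat\beta_{jy}=\frac{s_{jy}}{s_y^2},\qquad 
\hat\sigma_j^2=\hat\beta_{jy}^2\hat\sigma_y^2+\Big(s_j^2-\frac{s_{jy}^2}{s_y^2}\Big). \tag{1}
$$

We put $\hat\rho_j=0$ if a denominator vanishes. The term in parentheses is nonnegative, so $|\hat\rho_j|\le1$.

The moment condition printed in [15] is the following, where primes denote an independent copy.

**(C1)** For all small $a>0$, $\ \sup_d\max_jE\exp\{a(Y-Y')(X_j-X_j')\}<\infty$.

To repeat its argument for the sample variances, the proof in [15] needs the same condition for the pairs $(X_j,X_j)$ and $(Y,Y)$. To divide by those variances, it needs the population variances to be bounded away from zero. By the Jensen and Cauchy–Schwarz inequalities, these requirements imply the condition we use.

**(C1′)** There are constants $a,K>0$ with $E\exp\{a(1+\tilde X_j^2+\tilde Y^2)\}\le K$ for all $j$ and $n$.

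Normal pairs always satisfy C1′, with $a=1/8$ and $K=2$. So do uniformly bounded variables with variances bounded away from zero, for suitable $a$ and $K$.

As in Section 2.3 of [15], missingness may depend on the response only.

**(M)** Each $j$ falls under one of two cases.

* (a) MCAR: $\mathcal O_j$ is independent of $(X_{ij},Y_i)_{i\le n}$.
* (b) Normal MAR: $(X_j,Y)$ is bivariate normal, and $\mathcal O_j$ is conditionally independent of $(X_{ij})_{i\le n}$ given $(Y_i)_{i\le n}$.

**Theorem 2.1** *Assume C1′ and M, and fix $q\in(0,1]$. There are $C,b>0$, depending only on $a,K,q$, such that for all $j$ and all $\varepsilon>0$,*

$$
P(|\hat\rho_j-\rho_j|\ge\varepsilon,\ n_j\ge m)\le C\exp(-bm\varepsilon^2). \tag{2}
$$

*Here $m>0$ is arbitrary in case (a), and $m\ge qn$ in case (b).*

### 2.2 The sure screening property

Let $\mathcal A$ be the set of active predictors. Fix $c>0$ and $0\le\kappa<1/2$. The procedure of [15] retains $\hat{\mathcal A}=\{j:|\hat\rho_j|\ge cn^{-\kappa}\}$, and its signal condition is

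**(C2)** $\min_{j\in\mathcal A}|\rho_j|\ge2cn^{-\kappa}$.

For $0<\gamma<1/2-\kappa$, write $p_j=\exp(-c_1n_j^{1-2(\gamma+\kappa)})$ and $r_j=n_j\exp(-c_2n_j^\gamma)$. Theorem 22 of [15] treats the $n_j$ as nonrandom and asserts that, for some $c_1,c_2>0$,

$$
P(|\hat\rho_j-\rho_j|\ge cn_j^{-\kappa}\text{ for all }j)\le\sum_{j=1}^dO(p_j+r_j), \tag{3}
$$

$$
P(|\hat\rho_j-\rho_j|\ge cn_j^{-\kappa}\text{ for some }j)\le O\big(d\max_jp_j+\max_jr_j\big), \tag{4}
$$

and, under C2,

$$
P(\mathcal A\subseteq\hat{\mathcal A})\ge1-|\mathcal A|\,O\big(\max_jp_j+\max_jr_j\big). \tag{5}
$$

The event in (4) is written there as a maximum over $j$.

**Theorem 2.2** *Assume C1′ and M. Let the $n_j\ge1$ be nonrandom, with $n_j\ge qn$ in case (b). With $C,b$ as in Theorem 2.1 and $c_1=bqc^2$,*

$$
P(|\hat\rho_j-\rho_j|\ge cn_j^{-\kappa}\text{ for some }j)\le C\sum_{j=1}^d\exp(-c_1n_j^{1-2\kappa})\le Cd\exp\big(-c_1\min_jn_j^{1-2\kappa}\big). \tag{6}
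$$

*If in addition C2 holds and $n_j\ge qn$ for all $j\in\mathcal A$, then*

$$
P(\mathcal A\subseteq\hat{\mathcal A})\ge1-C\sum_{j\in\mathcal A}\exp(-c_1n_j^{1-2\kappa}). \tag{7}
$$

*The additional restriction on the active $n_j$ is not needed if $n^{-\kappa}$ is replaced by $n_j^{-\kappa}$ in both C2 and $\hat{\mathcal A}$, as is done in the proof in [15].*

Since $\exp(-c_1n_j^{1-2\kappa})\le p_j$, the theorem gives (3), (4) and (5) for every $\gamma$ at once, with the terms $r_j$ deleted. When the $n_j$ are of order $n$, the bound (6) tends to zero for $\log d=o(n^{1-2\kappa})$. The sum in (3), with the best choice of $\gamma$, gives $\log d=o(n^{(1-2\kappa)/3})$.

*Remark 1* Theorem 2.1 also handles random counts. Assume C1′, C2 and M, and suppose that within each active column the entries are observed independently, with probability at least $2q$. Hoeffding's inequality [5] gives $P(n_j<qn)\le\exp(-2q^2n)$. Hence (2) with $m=qn$ yields

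$$
P(\mathcal A\not\subseteq\hat{\mathcal A})\le|\mathcal A|\{C\exp(-bqc^2n^{1-2\kappa})+\exp(-2q^2n)\}.
$$

One may prefer a hypothesis closer to the wording of C1, obtained by standardizing and inserting an absolute value. The next result covers that reading. It is not used for Theorems 2.1 and 2.2.

**Theorem 2.3** *In Theorems 2.1 and 2.2, replace C1′ by the condition that $E\exp\{a|(\tilde Y-\tilde Y')(\tilde X_j-\tilde X_j')|\}\le K$ for all $j$ and $n$, and keep the other hypotheses. Then, for new constants $C,b$, inequality (2) holds with right side $C\exp(-b\sqrt m\,\varepsilon)$. Inequalities (6) and (7) hold with $c_1=bqc$ and $n_j^{1/2-\kappa}$ in place of $n_j^{1-2\kappa}$.*

Because $\gamma<1/2-\kappa$, these exponentials are at most $r_j$ with $c_2=bqc$. So (3) and (5) follow again. So does (4) if $d$ multiplies both terms, which is what the union bound in [15] actually produces.

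## 3 Counterexamples

The following examples explain each difference between our hypotheses and the printed ones. Unless stated otherwise, $d=1$, $\kappa=0$ and $c=1/4$.

In Examples 1–3 nothing is missing and $Y=\pm1$ with equal probabilities. Then $\hat\rho$ is the cosine of the angle between the centred data vectors. If $\sum_{i\ge2}X_i^2=o(X_1^2)$ and $|\bar Y|\le1/2$, then $\hat\rho\to0$. Indeed, the direction of the centred predictor approaches the first coordinate axis, while the unit centred response has first coordinate $O(n^{-1/2})$.

*Example 1 (C1 is not enough).* Let $X=-YT$, with $T$ independent of $Y$ and $P(T>x)=x^{-3}$ for $x\ge1$. Then $(Y-Y')(X-X')\le0$, so C1 holds, and $\rho=-\sqrt3/2$. The event $\{T_1>n^2,\ \max_{i\ge2}T_i\le n,\ |\bar Y|\le1/2\}$ has probability asymptotic to $n^{-6}$, and $\hat\rho\to0$ on it. Thus (3), (4) and (5) all fail.

*Example 2 (standardization matters).* Let $X=Y(n^{-1}+B)$, with $B$ an independent Bernoulli$(n^{-2})$ variable. Both variables are bounded by 2 and $\rho\to1/\sqrt2$. Yet $\hat\rho=1$ with probability tending to one.

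*Example 3 (the factor $d$ after Theorem 2.3).* Let $X_j=Y+L_j$ with independent standard Laplace noise, and let $d=\lceil\exp(2n^{3/4})\rceil$. The hypotheses of Theorem 2.3 hold and $\rho_j=1/\sqrt3$. With probability tending to one, some $j$ has $L_{1j}\ge n^{3/4}$. For the first such $j$ we have $\sum_{i\ge2}X_{ij}^2=O_P(n)$, so $\hat\rho_j\to0$ in probability. But the right side of (4), as printed, tends to zero for $\gamma<1/8$.

*Example 4 (MAR without normality).* Let $Y$ be uniform on $[-1,1]$ and $X=|Y|$. Observe $X$ at the $\lceil n/4\rceil$ largest responses. Then $\rho=0$, while $\hat\rho=1$ with probability tending to one.

*Example 5 (normal MAR with a vanishing observed fraction).* Let $X,Y$ be independent standard normal variables. Observe $X$ at the $n_1=\lceil\sqrt n\rceil$ responses nearest to zero. Then $s_y=O_P(n^{-1/2})$, and given the responses, $\hat\beta_{1y}\sim N(0,1/(n_1s_y^2))$. In probability, therefore, $|\hat\beta_{1y}|\to\infty$ while $\hat\sigma_y$ and $s_1$ tend to 1. Hence $|\hat\rho|\to1$, although $\rho=0$.

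*Example 6 (the threshold $cn^{-\kappa}$ with a vanishing observed fraction).* Take normal MCAR data with $0<\kappa<1/2$, $n_1=\lceil n^{2\kappa}\rceil$ and $\rho=2cn^{-\kappa}$. By (8) below, $n^\kappa\hat\rho$ converges in distribution to $N(2c,1)$. The active predictor is therefore lost with probability bounded away from zero, contrary to (5).

## 4 Discussion

The proof of Theorem 2.2 is simpler than the original for three reasons.

1. A sample covariance is a mean minus a product of means, and these means have exponential moments. This removes the U-statistics, the truncation and the parameter $\gamma$.
2. The bound $|\hat\rho_j|\le1$ lets us multiply by $\hat\sigma_j$ instead of dividing by it, so no general lemma on ratios and square roots is needed.
3. The complete-case quantity $s_y$ only has to be bounded below. It need not estimate the standard deviation of $Y$, which is why the same proof reaches the normal MAR case.

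We have not optimized the constants. We make no claim about missingness driven by other predictors, or about the two-stage procedure of [15].

## 5 Appendix

### Proof of Theorem 2.1

*Proof* We may assume $\varepsilon\le2$ and $m\le n$, since otherwise the event is empty. Put $t=\varepsilon/21\le1$. The estimator is unchanged by shifts and positive rescalings, so take $X=X_j$ and $Y$ standardized, and write $\rho,\hat\rho,\mathcal O$ without the index.

Let $Z=X-\rho Y$, so that $EZ=EZY=0$ and $EZ^2=1-\rho^2$. Compute $s_z^2$ and $s_{zy}$ over $\mathcal O$. When $s_y>0$, put $u=s_{zy}/s_y$. Substituting $X=\rho Y+Z$ in (1) gives

$$
\hat\rho\,\hat\sigma_j=A:=(\rho+u/s_y)\,\hat\sigma_y,\qquad \hat\sigma_j^2=A^2+s_z^2-u^2. \tag{8}
$$

**Step 1: a deterministic bound.** Suppose that, for some $\delta\in(0,1]$,

$$
|\hat\sigma_y^2-1|\le t,\qquad |s_z^2-(1-\rho^2)|\le t,\qquad s_y\ge\delta,\qquad |u|\le\delta t. \tag{9}
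$$

Using $|x-1|\le|x^2-1|$ for $x\ge0$, and $|\hat\rho|\le1$, we obtain in turn

$$
\begin{aligned}
|A-\rho|&\le|\hat\sigma_y-1|+\hat\sigma_y|u|/s_y\le3t,\\
|\hat\sigma_j^2-1|&\le|A-\rho|\,|A+\rho|+|s_z^2-(1-\rho^2)|+u^2\le15t+t+t,\\
|\hat\rho-\rho|&\le|\hat\rho|\,|1-\hat\sigma_j|+|A-\rho|\le20t<\varepsilon .
\end{aligned}
$$

It remains to bound the probability that $n_j\ge m$ and (9) fails.

**Step 2: one tail bound.** Let $U,V\in\{Y,Z\}$, and let $s_{UV}=\overline{UV}-\bar U\bar V$ be their sample covariance over a fixed set of $k$ rows. We claim that, with $b_0=a^2/(64K)$,

$$
P(|s_{UV}-EUV|>x)\le6\exp(-b_0kx^2),\qquad0<x\le1. \tag{10}
$$

Put $R=1+X^2+Y^2$. Since $U^2,V^2\le2R-2$ and $|EUV|\le1$, each $W\in\{U,\ V,\ UV-EUV\}$ has mean zero and satisfies $|W|\le2R$. For $|\theta|\le1$, the exponential series and C1′ give

$$
Ee^{\theta aW/2}\le1+\theta^2Ee^{aR}\le e^{K\theta^2}.
$$

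Take $\theta=\pm ax/(8K)$, which is allowed because $K\ge e^a>a$. Markov's inequality then gives $P(|\bar W|>x/2)\le2\exp(-b_0kx^2)$. Outside these three events, $|s_{UV}-EUV|\le x/2+x^2/4\le x$. This proves (10).

**Step 3: the conditions in (9).** By (10) with $k=n$, the first condition fails with probability at most $6\exp(-b_0mt^2)$.

In case (a), $\mathcal O$ is independent of $(Z_i)_{i\le n}$. In case (b), the vector $(Z_i)$ is independent of $(Y_i)$ by normality, and conditionally independent of $\mathcal O$ given $(Y_i)$. It is therefore independent of the pair $((Y_i),\mathcal O)$. In both cases we may condition on $\mathcal O$ and apply (10) to $s_z^2$. On $\{n_j\ge m\}$, the second condition thus fails with probability at most $6\exp(-b_0mt^2)$.

*The last two conditions in case (a).* Take $\delta=1/2$. They hold if $|s_y^2-1|\le t/4$ and $|s_{zy}|\le t/4$. By (10), given $\mathcal O$ with $n_j\ge m$, this fails with probability at most $12\exp(-b_0mt^2/16)$.

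*The last two conditions in case (b).* Take $\delta=qe^{-3}$. Given $(Y_i)$ and $\mathcal O$ with $s_y>0$ and $n_j\ge m$,

$$
u=\frac1{n_js_y}\sum_{i\in\mathcal O}(Y_i-\bar Y_{\mathcal O})Z_i\sim N\Big(0,\frac{1-\rho^2}{n_j}\Big).
$$

So $|u|>\delta t$ has conditional probability at most $2\exp(-m\delta^2t^2/2)$.

To bound $s_y$ from below, we consider every set that $\mathcal O$ could be. On a fixed set of $k$ rows, $k$ times the sample variance of the responses is $\chi^2_{k-1}$, and

$$
P(\chi^2_{k-1}<k\delta^2)\le e^kE\exp(-\chi^2_{k-1}/\delta^2)=e^k(1+2/\delta^2)^{-(k-1)/2}\le e^k\delta^{k-1}.
$$

For $k\ge m\ge qn$ there are $\binom nk\le(en/k)^k\le(e/q)^k$ such sets. Hence

$$
P(s_y<\delta,\ n_j\ge m)\le\delta^{-1}\sum_{k\ge m}(e^2\delta/q)^k=\delta^{-1}\sum_{k\ge m}e^{-k}\le2\delta^{-1}e^{-m}.
$$

Adding the bounds proves (2), with $C=24+2e^3/q$ and $b=21^{-2}\min\{b_0/16,\ q^2e^{-6}/2\}$. ∎

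### Proof of Theorem 2.2

*Proof* For (6), apply (2) with $m=n_j$ and $\varepsilon=cn_j^{-\kappa}$, and sum over $j$.

Under C2, an active $j$ can lie outside $\hat{\mathcal A}$ only if $|\hat\rho_j-\rho_j|\ge cn^{-\kappa}$. By (2), this has probability at most $C\exp(-bc^2n_jn^{-2\kappa})$. If $n_j\ge qn$, then $n_jn^{-2\kappa}\ge qn_j^{1-2\kappa}$, and summing over $\mathcal A$ gives (7). If C2 and $\hat{\mathcal A}$ use $n_j^{-\kappa}$, this last comparison is unnecessary. ∎

### Proof of Theorem 2.3

*Proof* In case (b), C1′ holds automatically, and the claim follows from (2) because $e^{-bx^2}\le e^be^{-bx}$. In case (a), only Step 2 has to be replaced. We keep its notation and write $C_1,C_2,\dots$ for constants depending only on $a$ and $K$.

Let $H=(X-X')(Y-Y')$ and $G=\{E(H^2\mid X,Y)\}^{1/2}$. Expanding the squares gives $EH^2=2EX^2Y^2+2+4\rho^2$ and

$$
E\{(H-X'Y')^2\mid X,Y\}=X^2Y^2+2\rho XY+X^2+Y^2\ge R-2 .
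$$

Since $EX^2Y^2\le EH^2\le2K/a^2$, Minkowski's inequality yields $\sqrt R\le G+C_1$. The function $v\mapsto\cosh(a\sqrt v)$ is convex on $[0,\infty)$, so $Ee^{aG}\le2E\cosh(aH)\le2K$ by Jensen's inequality. With $\alpha=a/4$, each $W$ of Step 2 therefore satisfies $E\exp(2\alpha\sqrt{|W|})\le C_2$.

We now use a classical one-sided truncation (see [11]). Put $W^\circ=\min(W,k)$ and $\lambda=\alpha/\sqrt k$. Then $EW^\circ\le0$, $|W^\circ|\le|W|$ and $\lambda W^\circ\le\alpha\sqrt{|W|}$. The inequality $e^v\le1+v+v^2e^{\max(v,0)}$ gives

$$
Ee^{\lambda W^\circ}\le1+\frac{\alpha^2}kE\big(W^2e^{\alpha\sqrt{|W|}}\big)\le1+\frac{C_3}k .
$$

Separating the event that some $W_i$ exceeds $k$, we get, for $0<x\le1$,

$$
P(\bar W>x/2)\le kC_2e^{-2\alpha\sqrt k}+e^{C_3}e^{-\alpha\sqrt k\,x/2}\le C_4e^{-\alpha\sqrt k\,x/2}.
$$

The same holds for $-W$. Thus (10) holds with right side $6C_4\exp(-\alpha\sqrt k\,x/2)$, and Steps 1 and 3 give the stated form of (2). The proof of Theorem 2.2 then applies, using $\sqrt{n_j}\,n^{-\kappa}\ge qn_j^{1/2-\kappa}$ when $n_j\ge qn$. ∎
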